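\documentclass[11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\defn}[1]{\textit{\textbf{#1}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rup}{\overline{\rho}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{Tight Asymptotic Bounds for Online Virtual Machine Assignment with Bounded Migration and Ample Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Virtual Machine Assignment (VMA) problem of Arjona Aroca et al., virtual machines (VMs) are placed on identical physical machines (PMs), and an active PM with load $x$ consumes power $x^\alpha+b$. When the number of PMs is unbounded, their online lower bound uses only two PMs. It leaves open whether a large data center can be run online at nearly optimal power. We show that it cannot, even with randomization and a constant number of migrations per arrival.

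Assume that the PM capacity is unbounded, or at least twice the most efficient load. For every $\alpha>1$ we characterize the optimal asymptotic competitive ratio with a constant number of migrations per update. It is the same for deterministic and randomized algorithms, with or without departures. For $1<\alpha\le4$ we give an explicit formula. Its value is $(\sqrt6+\sqrt3-\sqrt2)/(4\sqrt2-3)=1.0415\ldots$ for $\alpha=2$, and $1.0803\ldots$ for $\alpha=3$. In the original model, with no migrations or departures, we improve the asymptotic guarantee of Arjona Aroca et al.\ for every $\alpha$. For $\alpha=2$, where that guarantee is $1.25$, we prove that the best possible one lies between $1.0437$ and $1.0445$.
\end{abstract}

\keywords{Cloud computing, online algorithms, lower bounds, migration, bin packing.}

\section{Introduction}

A cloud provider receives requests for \defn{virtual machines (VMs)} one at a time, and must host each on a \defn{physical machine (PM)} before seeing the next. These choices determine how much power the data center draws. Arjona Aroca, Fern\'andez Anta, Mosteiro, Thraves and Wang~\cite{vma} model the power of an active PM with load $x$ as $x^\alpha+b$, where $\alpha>1$ and $b>0$. They call the minimization of the total power the \defn{Virtual Machine Assignment (VMA)} problem. The fixed term rewards consolidation and the superlinear term penalizes it. The power per unit of load is smallest at the \defn{optimal load} $x^*=(b/(\alpha-1))^{1/\alpha}$.

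For an unbounded number of PMs of capacity above $x^*$, the paper~\cite{vma} gives an online lower bound and an online algorithm. The adversary in the lower bound stops as soon as a second PM is switched on, so the bound says nothing about large systems. Up to an additive constant, the algorithm is within a factor
\begin{equation}\label{eq:old}
2\left(1-\frac{1-2^{-\alpha}}{\alpha}\right)
\end{equation}
of the optimum. How far can this factor be lowered? One might hope to reach $1$. Missing the load $x^*$ slightly has only a second-order cost, and the offline problem with unbounded capacity has an approximation scheme. Moreover, it is suggested in~\cite{vma} that VMs be migrated so as to follow an offline solution.

In this work we show that the factor stays bounded away from $1$, even if any constant number of VMs may be migrated at each step. For capacity at least $2x^*$ we find the exact limit for such algorithms. For $\alpha=2$ and the same capacities, we also find the limit without migration to within $0.001$.

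\textbf{Roadmap.} The rest of this section gives the model, the related work and the results. Section~\ref{sec:prelim} collects basic facts. Section~\ref{sec:profile} introduces the optimization problem that governs the competitive ratio, and solves it for $\alpha\le4$. Section~\ref{sec:online} contains the online lower and upper bounds. Section~\ref{sec:discussion} discusses their meaning and scope.

\subsection{Problem Definition}

There is an unbounded supply of identical PMs of capacity $C\in(0,\infty]$. In the notation of~\cite{vma} this is $(C,\cdot)$-VMA, or $(\cdot,\cdot)$-VMA if $C=\infty$. Each VM has a positive load of at most $C$. An assignment puts every VM on one PM, so that no PM has total load above $C$. We choose the units of load and power so that $x^*=1$ and a PM with this load consumes power $1$. A PM with load $x$ then consumes
\[
f(x)=\frac{x^\alpha+\alpha-1}{\alpha}\quad\text{if }x>0,\qquad f(0)=0 .
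\]
We call $f(x)/x$ its \defn{power rate} and $g(x)=f(x)-x$ its \defn{waste}. The power $P$ of an assignment is the sum of the powers of its PMs, and $\OPT$ is the least power of any assignment.

The input is a sequence of \defn{updates}. These are arrivals of VMs and, where we say so, also departures. An online algorithm has \defn{bounded migration} if, for some constant $k$, it moves at most $k$ previously assigned VMs in each update. The online model of~\cite{vma} has $k=0$ and no departures. An algorithm has \defn{asymptotic ratio} $\rho$ if, for some constant $c$, it satisfies $P\le\rho\cdot\OPT+c$ after every update of every input. Here $\OPT$ refers to the VMs currently present. For a randomized algorithm, $P$ is replaced by its expectation on a fixed input. We regard $\alpha$ as a constant.

\subsection{Related Work}

The lower bounds for VMA that we know of concern the strict competitive ratio, that is, the case $c=0$. Several are proved in~\cite{vma}.\footnote{The last simplification in the proof of Theorem~6 of~\cite{vma} has a slip. The preceding expression equals $(3-2^{2-\alpha})/(2-2^{1-\alpha})$, which is $4/3$ for $\alpha=2$. We do not use that theorem.} Csirik, D\'osa and K\'osz\'o~\cite{cdk} study $(\cdot,\cdot)$-VMA with $\alpha=2$ as a scheduling problem with machine cost, and show that its optimal deterministic strict ratio is $4/3$. We know of no earlier lower bound above $1$ on the asymptotic ratio of $(\cdot,\cdot)$-VMA.

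The closest work is on bin packing with a constant number of repacked items per update. Ivkovi\'c and Lloyd~\cite{il} proved a lower bound of $4/3$ by presenting tiny items followed by large ones. Balogh et al.~\cite{bbgr} raised it to about $1.3871$. Matching algorithms were found by Feldkord, Feldotto and Riechers~\cite{ffr} and by Gupta et al.~\cite{ggkw}. We follow their plan of keeping the tiny items in a fixed pattern of filling heights. We also use their sorted data structure, which builds on~\cite{bjk}. We maintain the larger VMs through the sensitivity of integer programs~\cite{cgst}, an idea of Sanders, Sivadasan and Skutella~\cite{sss} that was applied to bin packing by Epstein and Levin~\cite{el}. Albers and Hellwig~\cite{ah} determine the best ratio for makespan scheduling with few migrations.

These bin packing bounds rest on an item failing to fit by a tiny margin. In $(\cdot,\cdot)$-VMA everything fits, so they do not carry over. The optimal pattern also turns out to be different. Bin packing uses many partial filling heights, and a single one gives only $\sqrt2$~\cite{ffr}. We show that for VMA with $\alpha\le4$ a single partial height is exactly optimal.

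Without repacking, the optimal asymptotic ratio of online bin packing lies between $1.54$ and $1.58$~\cite{bbdel-lb,bbdel-ub}. Our algorithms without migration use the size classes and weight functions of Lee and Lee~\cite{ll}. For $\alpha=2$ we also set aside a fixed fraction of each class, as in the Super Harmonic framework of Seiden~\cite{seiden}.

\subsection{Our Results}

Let $t$ be the load at which two equal VMs cost the same together as apart, so that $f(2t)=2f(t)$. This threshold also appears in the two-PM algorithm of~\cite{vma}. Define
\begin{equation}\label{eq:const}
t=\left(\frac{\alpha-1}{2^\alpha-2}\right)^{1/\alpha},\qquad
\theta=\max_{0<x\le t}\frac{g(t)-g(t+x)}{g(x)},\qquad
\rlo=\max_{0\le z\le1-t}\frac{f(t)+(1+\theta)z}{f(t+z)+\theta z}.
\end{equation}
All our lower bounds hold for randomized algorithms, arrivals only, and $C\ge x^*$. All our upper bounds are deterministic and assume $C\ge2x^*$. Both ranges include $C=\infty$.

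Our main result is that, for $C\ge 2x^*$, the infimum of the asymptotic ratios achievable with bounded migration is the value $\rho^*$ of an optimization problem that involves only one large VM size at a time (Theorems~\ref{thm:lb} and~\ref{thm:ub}). We have $\rho^*\ge\rlo>1$ for every $\alpha>1$ (Theorem~\ref{thm:dual}), and
\[
\rho^*=\rlo\qquad\text{for }1<\alpha\le4
\]
(Theorem~\ref{thm:primal}). This range contains the exponents near $1.5$ and $3$ that are reported in~\cite{vma} for real servers.

Without migrations or departures, we achieve a ratio $\rup$ smaller than~\eqref{eq:old} for every $\alpha>1$ (Theorem~\ref{thm:simple}). For $\alpha=2$ we give nearly matching bounds (Theorems~\ref{thm:lb2} and~\ref{thm:ub2}). In that case bounded migration does improve the optimal ratio, but by less than $0.003$. Table~\ref{tab} lists some values.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{8pt}
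\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Bounded migration & \multicolumn{3}{c|}{No migration, arrivals only}\\
\cline{2-5}
$\alpha$ & exact value & lower bound & upper bound & upper bound from~\cite{vma}\\
\hline
$1.5$ & $1.0210\ldots$ & $1.0210$ & $1.0247$ & $1.1381$\\
$2$   & $1.0415\ldots$ & $1.0437$ & $1.0445$ & $1.2500$\\
$3$   & $1.0803\ldots$ & $1.0803$ & $1.0979$ & $1.4167$\\
\hline
\end{tabular}
\smallskip
\caption{The infimum of the achievable asymptotic ratios for $C\ge2x^*$, including $C=\infty$.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

The functions $f$ and $g$ are strictly convex on $(0,\infty)$, and $g(1)=g'(1)=0$. The following facts are immediate.

\begin{lemma}\label{lem:basic}
The power rate decreases on $(0,1]$, equals $1$ at $1$, and increases on $[1,\infty)$. For $x\ge1$ and $y\ge0$,
\begin{equation}\label{eq:above}
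f(x+y)\ \ge\ f(x)+y+g(1+y)\ \ge\ f(x)+y .
\end{equation}
\end{lemma}

The loads $t$ and $2t$ have the same power rate, so $1/2<t<1$.

To compare exponents we use $G=g/(\alpha-1)$. It is determined by $G(1)=0$ and $G'(x)=\int_1^x v^{\alpha-2}\,dv$. This also makes sense for $\alpha=1$, where $G(x)=x\ln x-x+1$. The integral gives the next lemma.

\begin{lemma}\label{lem:mono}
For fixed $0<x<y$, both $G'(x)$ and $G(y)-G(x)$ are nondecreasing in $\alpha\ge1$. In particular, $G(x)$ is nonincreasing in $\alpha$ if $x\le1$, and nondecreasing if $x\ge1$.
\end{lemma}

The next lemma explains why capacity $2$ is enough.

\begin{lemma}\label{lem:split}
A collection of loads, each at most $1$, with total $L>2$ can be split into two nonempty parts with totals $x$ and $y$ such that $f(x)+f(y)\le f(L)$.
\end{lemma}
\begin{proof}
Adding each load to the currently lighter part gives $|x-y|\le1$, so $x,y\ge1/2$. By convexity, $g(x)+g(y)\le g(\half)+g(L-\half)$ and $g(L)-g(L-\half)\ge g(2)-g(\tfrac32)$. It remains to check that $G(2)-G(\tfrac32)-G(\half)\ge0$. This expression exceeds $0.12$ at $\alpha=1$, and it is nondecreasing in $\alpha$ by Lemma~\ref{lem:mono}. \qed
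\end{proof}

A \defn{configuration} is a finite nonempty multiset of VMs, so it may repeat a VM. Its power is $f$ of its total load. A \defn{fractional assignment} gives nonnegative weights to finitely many configurations so that every VM is covered with total weight $1$, counting repetitions. Its power is the weighted sum of their powers. Call a VM \defn{huge} if its load exceeds $1$.

\begin{lemma}\label{lem:huge}
Let $P_0$ be the power of putting each huge VM on a PM of its own. The other VMs have a fractional assignment of power at most $\OPT-P_0$.
\end{lemma}
\begin{proof}
Take an optimal assignment, and keep with weight $1$ each PM that has no huge VM. Consider a PM with a huge VM of load $y$ and further loads $s_1,\dots,s_j$. By repeated use of~\eqref{eq:above}, its power is at least $f(y)+\sum_i(s_i+g(1+s_i))$. If $s_i>1$, the $i$-th term is at least $f(s_i)$. Otherwise cover that VM by the configuration of $n=\lceil1/s_i\rceil$ copies of it, with weight $1/n$. Since $1\le ns_i\le1+s_i$, this costs $s_i+g(ns_i)/n\le s_i+g(1+s_i)$. \qed
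\end{proof}

All our algorithms give each huge VM its own PM. By Lemma~\ref{lem:huge}, in their analysis we may assume that all loads are at most $1$, provided that we compare with fractional assignments.

\section{Profile Analysis}\label{sec:profile}

A few migrations cannot move a noticeable load if the VMs are tiny. An algorithm must therefore commit to a way of spreading tiny VMs over the PMs. A \defn{profile} is a finitely supported function $\nu:(0,1]\to[0,\infty)$ with $\sum_x x\nu(x)=1$. It prescribes $\nu(x)$ PMs of load $x$ per unit of tiny load. Its own power is
\[
S_\nu=\sum_x\nu(x)f(x)=1+\sum_x\nu(x)g(x).
\]

Suppose that many VMs of load $\ell>0$ are then added, one for every $z\ge0$ units of tiny load. The best power per added VM is
\[
K_\nu(\ell,z)=\inf\Big\{\sum_{x,j}y_{x,j}\,f(x+j\ell)\ :\ \sum_j y_{x,j}=z\nu(x)\ \text{ for }x>0,\quad \sum_{x,j}j\,y_{x,j}\ge1\Big\}.
\]
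Here $x$ ranges over $0$ and the support of $\nu$, $j$ ranges over the nonnegative integers, and $y\ge0$ has finite support. An offline solution can instead give load $\ell+z$ to every PM. So we define
\[
\rho(\nu)=\max\Big\{S_\nu,\ \sup_{\ell>0,\ z\ge0,\ \ell+z\le1}\frac{K_\nu(\ell,z)}{f(\ell+z)}\Big\},
\qquad \rho^*=\inf_\nu\rho(\nu).
\]

\subsection{A Lower Bound for Every Exponent}

The quotient that defines $\theta$ tends to $0$ as $x\to0$, is positive at $x=1-t$, and is negative at $x=t$. Hence $\theta>0$, and the maximum is attained at some $x_0\in(0,t)$. Put $\lambda=\rlo-1$. Substituting $h=t+z$ in~\eqref{eq:const} gives
\begin{equation}\label{eq:lambda}
\lambda=\max_{t\le h\le1}\frac{g(t)-g(h)}{f(h)+\theta(h-t)},\qquad\text{and so}\qquad 0<\lambda\le\frac{g(t)}{t}.
\end{equation}

\begin{theorem}\label{thm:dual}
For every $\alpha>1$ we have $\rho^*\ge\rlo>1$.
\end{theorem}
\begin{proof}
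We claim that, for all $x\ge0$ and all integers $j\ge0$,
\begin{equation}\label{eq:dual}
f(x+jt)\ge jf(t)+x-\theta g(x).
\end{equation}
This is clear for $j=0$. For $j=1$ it says that $g(x+t)\ge g(t)-\theta g(x)$. That is an equality for $x=0$, and follows from the definition of $\theta$ for $0<x\le t$. For $x>t$ it follows from $g(x+t)\ge g(2t)=2g(t)$. Larger $j$ follow by induction, since $f(y+t)-f(y)\ge f(2t)-f(t)=f(t)$ for $y\ge t$.

Let $\nu$ be a profile, $\rho=\rho(\nu)$ and $0\le z\le1-t$. Summing~\eqref{eq:dual} with the weights $y_{x,j}$ gives
\[
\rho f(t+z)\ \ge\ K_\nu(t,z)\ \ge\ f(t)+z-\theta z(S_\nu-1)\ \ge\ f(t)+z-\theta z(\rho-1).
\]
Solving for $\rho$ and maximizing over $z$ yields $\rho\ge\rlo$. \qed
\end{proof}

For $\alpha=2$ we have $t=1/\sqrt2$, $x_0=\sqrt2-1$ and $\theta=(\sqrt2-1)/2$. Therefore
\[
\rlo=\max_{0\le z\le 1-t}\frac{3/2+(1+\sqrt2)z}{3/2+(2\sqrt2-1)z+z^2}=\frac{\sqrt6+\sqrt3-\sqrt2}{4\sqrt2-3}.
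\]

\subsection{The Optimal Profile for $\alpha\le4$}

The proof above suggests using only the loads $1$ and $x_0$. We must show that this choice, made for $\ell=t$, is good for every $\ell$. The restriction on $\alpha$ enters only through the following lemma.

\begin{lemma}\label{lem:num}
Let $1<\alpha\le4$. Then
\begin{enumerate}
\item[(a)] $0.68\le t\le3/4$;
\item[(b)] $1-t<x_0\le1/2$;
\item[(c)] $(1-\ell)\,g'(\ell+\half)\le\frac{t}{1-t}\,g(\half)-2g(t)$ for all $\ell\in[\half,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number $t$ is the zero of the increasing function $G(2s)-2G(s)$ of $s\in[\half,1]$. By Lemma~\ref{lem:mono}, this zero is nonincreasing in $\alpha$. It is $1/(2\ln2)<3/4$ at $\alpha=1$, it is $1/\sqrt2>0.7$ at $\alpha=2$, and it is $(3/14)^{1/4}>0.68$ at $\alpha=4$.

(b) The quotient $G(\half)/|G'(\half)|$ is the mean of $v-\half$ over $[\half,1]$ with weight $v^{\alpha-2}$. Raising $\alpha$ multiplies the weight by an increasing function, and so raises the mean. The quotient is thus at least its value at $\alpha=1$, which is $(1-\ln2)/(2\ln2)>0.22$. Let
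\[
\Phi(\alpha,s)=G(s+\half)+0.22\,G'(s+\half)-G(s).
\]
This is nondecreasing in $\alpha$ and in $s\in[\half,1]$. We have $\Phi(1,0.7)>0.008$ and $\Phi(2,0.68)=0.0046$. By the values in (a), the first covers $\alpha\le2$ and the second covers $2\le\alpha\le4$. Hence $\Phi(\alpha,t)>0$.

Put $\theta'=g'(t+\half)/|g'(\half)|$. The convex function $g(t+x)+\theta'g(x)$ of $x>0$ has its minimum at $x=\half$. That minimum is at least $g(t)$, because $\Phi(\alpha,t)>0$. Thus $\theta\le\theta'$. Now $x_0$ minimizes the strictly convex function $\psi(x)=g(t+x)+\theta g(x)$. We have $\psi'(\half)=(\theta'-\theta)|g'(\half)|\ge0$ and $\psi'(1-t)=\theta g'(1-t)<0$, which proves (b).

(c) Divide by $\alpha-1$. Since $t\ge0.68$, it suffices to show that
\[
(1-\ell)\,G'(\ell+\half)\le\tfrac18G(\half)+2\big(G(\half)-G(0.68)\big).
\]
By Lemma~\ref{lem:mono} the worst case is $\alpha=4$. There, three times the right side exceeds $0.31$. With $v=\ell-\half\in[0,\half]$, three times the left side is $(\half-v)\,v\,(3+3v+v^2)\le\frac1{16}\cdot\frac{19}4<0.3$. \qed
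\end{proof}

\begin{theorem}\label{thm:primal}
For $1<\alpha\le4$ we have $\rho^*=\rlo$. An optimal profile is $\nu(x_0)=r$ and $\nu(1)=1-rx_0$, where $r=\lambda/g(x_0)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:lambda}, Lemma~\ref{lem:num} and the convexity of $g$ on $[\half,1]$,
\begin{equation}\label{eq:r}
r\le\frac{g(t)}{t\,g(\half)}\le\frac{2(1-t)}{t}<1 .
\end{equation}
So $\nu$ is a profile, and $S_\nu=1+rg(x_0)=\rlo$. Fix $\ell>0$ and $z\ge0$ with $h=\ell+z\le1$. By Theorem~\ref{thm:dual}, it suffices to prove that $K_\nu(\ell,z)\le\rlo f(h)$.

Let $q=rz$ be the amount of PMs of load $x_0$. Let $\beta=g(t)-g(t+x_0)=\theta g(x_0)$, so that $0<\beta\le g(t)$ and $r\beta=\lambda\theta$. If $h\ge t$, then~\eqref{eq:lambda} shows that the waste we can afford is
\begin{equation}\label{eq:budget}
\rlo f(h)-h\ =\ g(h)+\lambda f(h)\ \ge\ g(t)-r\beta(h-t)\ =\ g(t)-q\beta-r\beta(\ell-t).
\end{equation}

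\emph{Case 1: some multiple $i\ell$ has power rate at most $f(h)/h$.} Put the added VMs on new PMs in groups of $i$. Then $K_\nu(\ell,z)\le\ell f(h)/h+\rlo z\le\rlo f(h)$.

\emph{Case 2: $\half<\ell\le t$.} The power rate of $2\ell$ is at most that of $t$. So Case 1 applies if $h<t$, and we assume $h\ge t$. Note that $q\le z\le\half$. Put a fraction $q$ of the added VMs on the PMs of load $x_0$, one on each, and the others in pairs on new PMs. The waste is $w(\ell)$, where
\[
w(s)=(1-q)\,g(2s)/2+q\,g(x_0+s).
\]
The function $w$ is convex and $w(t)=g(t)-q\beta$. By Lemma~\ref{lem:num}, $t\le x_0+\half\le x_0+t$, so $g(x_0+\half)\le g(t)$ by convexity. Hence $w(\half)\le qg(t)\le(1-q)g(t)\le w(t)$. It follows that $w(\ell)\le g(t)-q\beta$, which is within~\eqref{eq:budget}.

\emph{Case 3: $t<\ell\le1$.} Again put a fraction $q$ of the added VMs on the PMs of load $x_0$, but now put the others alone. The waste is $(1-q)g(\ell)+qg(x_0+\ell)$. Subtracting it from the right side of~\eqref{eq:budget} leaves
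\[
\Delta=(1-q)\big(g(t)-g(\ell)\big)-q\big(g(x_0+\ell)-g(x_0+t)\big)-r\beta(\ell-t).
\]
By convexity, $g(t)-g(\ell)\ge(\ell-t)g(t)/(1-t)$ and $g(x_0+\ell)-g(x_0+t)\le(\ell-t)g'(\ell+\half)$. Also $q\le r(1-\ell)\le r(1-t)$ and $\beta\le g(t)$. Therefore
\[
\Delta\ \ge\ r(\ell-t)\left(\frac{g(t)}{r(1-t)}-2g(t)-(1-\ell)\,g'(\ell+\half)\right).
\]
By~\eqref{eq:r}, $g(t)/r\ge t\,g(\half)$. So $\Delta\ge0$ by Lemma~\ref{lem:num}(c).

\emph{Case 4: $\ell\le\half$.} Choose $i$ with $\half<i\ell\le1$. If $i\ell\ge h$, Case 1 applies. Otherwise treat each group of $i$ added VMs as one VM of load $i\ell$. A group comes with tiny load $iz=(h-i\ell)+(i-1)h$. By Cases 2 and 3,
\[
iK_\nu(\ell,z)\ \le\ K_\nu(i\ell,h-i\ell)+(i-1)hS_\nu\ \le\ i\,\rlo f(h).
\]
This completes the proof. \qed
\end{proof}

\section{Online Analysis}\label{sec:online}

\subsection{Lower Bounds}

\subsubsection{General Construction.}
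We show that a good profile can be extracted from any algorithm with bounded migration.

\begin{theorem}\label{thm:lb}
Let $\alpha>1$ and $C\ge x^*$. No randomized algorithm with bounded migration has asymptotic ratio smaller than $\rho^*$, even if no VM departs.
\end{theorem}
\begin{proof}
Suppose that an algorithm makes at most $k$ migrations per arrival and satisfies $\mathbb{E}[P]\le\rho\cdot\OPT+c$. Necessarily $\rho\ge1$. Fix a large integer $N$. Let $\eta\le N^{-2}$ be the inverse of an integer, to be chosen below, and let $\gamma=kN^2\eta$.

In the first phase, $N/\eta$ VMs of load $\eta$ arrive, so $\OPT=N$. For a PM with load $x$ at the end of this phase, let $\bar x=0$ if $x\le\gamma$, and $\bar x=\min\{x,1\}$ otherwise. For $v\in(0,1]$, let $N\nu(v)$ be the expected number of PMs with $\bar x=v$. Then increase $N\nu(1)$ by the expected sum of $x-\bar x$ over all PMs. The result $\nu$ is a profile.

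Take $\ell>0$ and $z\ge1/N$ with $\ell+z\le1$. In the second phase, $M=\lceil N/z\rceil\le N^2$ VMs of load $\ell$ arrive. Offline, each can share a PM with up to $\lfloor z/\eta\rfloor$ tiny VMs. The remaining load is at most $M\eta\le1$ and goes to one more PM. So $\OPT\le Mf(\ell+z)+1$.

In this phase the algorithm moves tiny load at most $\gamma$. Consider a PM whose tiny load changes from $x$ to $x'$ and which ends with $j$ VMs of load $\ell$. With $\Lambda=(N+N^2)^{\alpha-1}$, we claim that
\begin{equation}\label{eq:back}
f(\bar x+j\ell)+(x-\bar x)\ \le\ f(x'+j\ell)+\begin{cases}\Lambda\gamma&\text{if }x>0,\\0&\text{if }x=0.\end{cases}
\end{equation}
If $x\le\gamma$, this holds because $f$ is monotone. If $x>\gamma$, the left side is at most $f(x+j\ell)$ by~\eqref{eq:above}. Moreover $x'\ge x-\gamma>0$, and $f'\le\Lambda$ on $(0,N+N^2]$. This proves~\eqref{eq:back}.

Each active PM consumes at least $(\alpha-1)/\alpha$. So the expected number of PMs with $x>0$ is at most $(\rho N+c)\alpha/(\alpha-1)$, whatever $\eta$ is. Choose $\eta$ so small that this bound times $\Lambda\gamma$ is at most $1$. Neither $\eta$ nor $\nu$ depends on $\ell$ or $z$.

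For $(v,j)\ne(0,0)$, let $y_{v,j}$ be the expected number of PMs with $\bar x=v$ that end with $j$ VMs of load $\ell$. Add the expected sum of $x-\bar x$ to $y_{1,0}$. Then $(z/N)y$ is feasible for $K_\nu(\ell,z)$. Summing~\eqref{eq:back} over the PMs gives
\[
K_\nu(\ell,z)\le\frac zN\Big(\rho\big(Mf(\ell+z)+1\big)+c+1\Big)\le\rho f(\ell+z)+\frac{2\rho+c+1}{N}.
\]
The same summation with no second phase gives $S_\nu\le\rho+(c+1)/N$. Finally, for $z<1/N$ we have $K_\nu(\ell,z)\le f(\ell)+S_\nu/N$. Since $f(\ell+z)\ge(\alpha-1)/\alpha$, we conclude that $\rho^*\le\rho(\nu)\le\rho+O(1/N)$. Let $N\to\infty$. \qed
\end{proof}

\subsubsection{Special Construction for $\alpha=2$.}
If migration is forbidden, the first VMs need not be tiny. The adversary can then choose a load that is itself awkward to pack.

\begin{theorem}\label{thm:lb2}
Let $\alpha=2$ and $C\ge x^*$. No randomized algorithm without migration has asymptotic ratio smaller than $(96-7\sqrt6)/(78-\sqrt6)=1.0437\ldots$, even if no VM departs.
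\end{theorem}
\begin{proof}
We double all powers, so a PM with load $x>0$ consumes $F(x)=1+x^2$, and $F(0)=0$. Let $s=1/\sqrt{12}$, $t=1/\sqrt2$ and $\kappa=1-2/\sqrt6$. For integers $i,j\ge1$,
\[
F(is)=\frac{7i}{12}+\frac{(i-3)(i-4)}{12},\qquad F(jt)=\frac{3j}2+\frac{(j-1)(j-2)}2 .
\]
We claim that, for all integers $i,j\ge0$,
\begin{equation}\label{eq:two}
F(is+jt)+\kappa F(is)\ \ge\ \frac{3j}2+(1+\kappa)\frac{7i}{12}.
\end{equation}
This is clear if $ij=0$. Otherwise $F(is+jt)=F(is)+F(jt)-1+ij/\sqrt6$. So the left side exceeds the right side by at least $i/\sqrt6-1+(1+\kappa)(i-3)(i-4)/12$. This is $0$ for $i=1$, more than $0.01$ for $i=2$, and positive for $i\ge3$.

Let $n$ be a multiple of $3$. Present $n$ VMs of load $s$, and then $n$ VMs of load $t$. Let $P_1$ and $P_2$ be the powers of the algorithm after the two phases. Summing~\eqref{eq:two} over the PMs gives $P_2+\kappa P_1\ge(25+7\kappa)n/12$ in every execution. The optimal powers are at most $nF(3s)/3=7n/12$ and $nF(s+t)=(19+2\sqrt6)n/12$, and both solutions use loads below $1$. Taking expectations and letting $n\to\infty$, any asymptotic ratio is at least
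$(25+7\kappa)/(19+2\sqrt6+7\kappa)$, which is the stated value. \qed
\end{proof}

\subsection{Upper Bounds}

\subsubsection{A Matching Algorithm with Bounded Migration.}
We use the following consequence of the sensitivity theorem of Cook, Gerards, Schrijver and Tardos~\cite{cgst}. Fix an integer matrix $A$ and a linear objective, and consider the integer programs with constraints $Ay=d$, $y\ge0$. Suppose that $\|d-d'\|_\infty\le1$ and that both programs have optimal solutions. Then every optimal solution for $d$ is within a distance, depending only on $A$, of some optimal solution for $d'$.

\begin{theorem}\label{thm:ub}
Let $\alpha>1$ and $C\ge2x^*$. For every $\rho>\rho^*$ there is a deterministic algorithm with bounded migration and asymptotic ratio $\rho$, even if VMs may depart. The number of migrations per update depends only on $\alpha$ and $\rho$.
\end{theorem}
\begin{proof}
Choose a profile $\nu$ and an inverse integer $\epsilon$ with $(1+\epsilon)^{\alpha+3}\rho(\nu)\le\rho$. Call the elements of the support of $\nu$ \defn{targets}. Choose an integer $T$ and an inverse integer $\delta$ such that every target $x$ satisfies
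\[
\lceil T\nu(x)\rceil\le(1+\epsilon)T\nu(x)\qquad\text{and}\qquad x-\delta\ge x/(1+\epsilon).
\]
A VM is \emph{small} if its load is at most $\delta$, and \emph{medium} if its load is in $(\delta,1]$. Constants hidden in $O(1)$ depend only on these choices.

\smallskip
\emph{Small VMs.} This part follows~\cite{ffr,ggkw}, and in it loads count small VMs only. A \emph{round} is a fixed list in which each target $x$ occurs $\lceil T\nu(x)\rceil$ times. Let $p$ be its length and $Q=p/\epsilon$. A PM with target $x$ must have load in $(0,x]$, and it is \emph{full} if its load exceeds $x-\delta$. A \emph{chain} is a sequence of PMs whose targets repeat the round cyclically from its start, and in which all PMs except possibly the last are full. We keep the small VMs in a list of chains, with two invariants:
\begin{itemize}
\item every chain has at most $3Q$ PMs, and every chain but the last has more than $Q$;
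\item along the whole list, no VM is larger than a VM on a later PM.
\end{itemize}

An arriving VM is put on a PM that respects this order, or starts the first chain. If that PM now exceeds its target, it passes its largest VM to the next PM of its chain, which proceeds in the same way. A fresh PM is appended to the chain if needed. The VM passed on is at least as large as the VM received, and its load is at most $\delta$. So each PM that passes a VM ends up full and within its target.

If a departure makes a PM other than the last of its chain cease to be full, that PM takes the smallest VM of the next PM, which proceeds in the same way. The VM taken is at least as large as the VM lost. So the PM that takes it is again full and within its target. If the last PM of the chain becomes empty, it leaves the chain, and an empty chain is deleted.

When a chain other than the last shrinks to $Q$ PMs, it consists of whole rounds of full PMs. We then concatenate it with the next chain. When a chain has more than $3Q$ PMs, it has at most $4Q$, and we cut it after the first $2Q$. Neither step moves a VM. Thus each update moves at most $3Q$ small VMs, and at most one PM joins or leaves the chains.

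Let $Z$ be the total small load, and $n_x$ the number of PMs with target $x$. A chain of $m$ PMs contains $a=\lfloor(m-1)/p\rfloor$ whole rounds of full PMs, so its load is at least $aT/(1+\epsilon)$. It has at most $(a+1)(1+\epsilon)T\nu(x)$ PMs with target $x$. In every chain but the last, $a\ge1/\epsilon$. Hence
\begin{equation}\label{eq:count}
n_x\le(1+\epsilon)^3Z\nu(x)+O(1).
\end{equation}

\emph{Medium VMs.} Round their loads up to multiples of $\epsilon\delta$. This multiplies a load by at most $1+\epsilon$ and keeps it at most $1$. A \emph{pattern} consists of at most one target and a multiset of rounded loads, with total in $(0,2]$. Its cost is $f$ of that total. There are $O(1)$ patterns. Consider the integer program that covers exactly the current targets and rounded loads by patterns at least cost. It is always feasible, since single elements are patterns.

We maintain an optimal solution and place the medium VMs accordingly. A pattern with a target is placed on a chain PM with that target, and any other pattern on a PM of its own. No PM then has load above $2$, and the power is at most the value of the program.

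An update changes the right-hand side by at most one unit. By the sensitivity theorem, we can pass to a new optimal solution by removing and adding $O(1)$ patterns. We release the medium VMs on the PMs of the removed patterns, and on any PM that lost a medium VM or its target. We then rearrange them, and the new VM if it is medium, to realize the new solution. No small VM moves in this step. A PM holds at most $2/\delta$ medium VMs, so $O(1)$ VMs migrate.

\smallskip
\emph{Power.} The value of the integer program exceeds that of its linear relaxation by $O(1)$: round a solution down and use single elements for the rest. To bound the relaxation, take any fractional assignment of the VMs, of power $P^*$. Consider one of its configurations, with medium load $\ell$ and small load $z$. Treat its medium VMs as one block of load $\ell$. Before rounding, this block and an amount $z\nu(x)$ of each target $x$ can be covered fractionally at cost at most $\rho(\nu)f(\ell+z)$, up to an arbitrarily small error:
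\begin{itemize}
\item if $\ell=0$, the cost is $zS_\nu\le\rho(\nu)f(z)$;
\item if $\ell\ge1$, the cost is $f(\ell)+zS_\nu$, and~\eqref{eq:above} applies;
\item if $0<\ell<1$, let $z_1=\min\{z,1-\ell\}$. The cost is $K_\nu(\ell,z_1)+(z-z_1)S_\nu\le\rho(\nu)\big(f(\ell+z_1)+z-z_1\big)$, and~\eqref{eq:above} applies if $z>z_1$.
\end{itemize}
Add these covers with the weights of the configurations. Rounding the loads multiplies the cost by at most $(1+\epsilon)^\alpha$. By~\eqref{eq:count}, scaling by $(1+\epsilon)^3$ and adding $O(1)$ single targets covers everything. Dropping surplus elements does not raise the cost. By Lemma~\ref{lem:split}, neither does splitting collections until all totals are at most $2$. The result is feasible for the relaxation and costs at most $\rho P^*+O(1)$. Lemma~\ref{lem:huge} completes the proof. \qed
\end{proof}

Theorems~\ref{thm:primal}, \ref{thm:lb} and~\ref{thm:ub} together give our main result.

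\begin{corollary}
Let $C\ge2x^*$. The infimum of the asymptotic ratios achievable with bounded migration is $\rho^*$, for deterministic and for randomized algorithms, with or without departures. For $1<\alpha\le4$ it equals the number $\rlo$ in~\eqref{eq:const}.
\end{corollary}

\subsubsection{An Upper Bound without Migration.}
Let $u$ be such that $2u$ and $3u$ have the same power rate $\sigma$, that is, $u^\alpha=(\alpha-1)/(6(3^{\alpha-1}-2^{\alpha-1}))$. The intervals $[2u,3u]$ and $[t,2t]$ are sublevel sets of the power rate, so they are nested. The first has the smaller ratio of endpoints. Hence $3u<2t$ and $\sigma<f(t)/t$. Define
\[
\rup=\max_{z\ge0}\frac{f(t)+\sigma z}{f(t+z)} .
\]
Then $1\le\rup\le f(t)/t<2f(\half)$, and $2f(\half)$ is the factor~\eqref{eq:old}.

\begin{theorem}\label{thm:simple}
Let $\alpha>1$ and $C\ge2x^*$. If no VM departs, there is a deterministic algorithm without migration that has asymptotic ratio $\rup$.
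\end{theorem}
\begin{proof}
VMs of load at most $u$ are added to one open PM, which is replaced once its load reaches $2u$. VMs with load in $(u,t]$ are assigned in pairs. Every other VM is alone. Define the weight
\[
W(s)=\begin{cases}\sigma s&\text{if }0\le s\le3u/2,\\ f(2s)/2&\text{if }3u/2\le s\le t,\\ f(s)&\text{if }t\le s\le1.\end{cases}
\]
A closed PM of the first kind has load in $[2u,3u]$, so its power is at most the weight of its VMs. For a pair, $f(s+s')\le(f(2s)+f(2s'))/2\le W(s)+W(s')$. Thus the power is at most the total weight plus a constant. By Lemma~\ref{lem:huge}, it suffices to show that a configuration with load $L$ has weight at most $\rup f(L)$.

For $t<s\le1$ we have $W(s)\le f(t)+s-t\le W(t)+W(s-t)$. So we may assume that all loads are at most $t$. On $[0,t]$ the function $W$ is convex, because $f'(3u)\ge\sigma$, and $W(0)=0$. Hence the weight is at most $Lf(t)/t$, which is at most $f(L)$ unless $t<L<2t$.

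For $t<L<2t$, convexity bounds the weight by $f(t)+W(L-t)$. For $L\le t+3u/2$ this is at most $\rup f(L)$ by definition. The inequality persists up to $L=2t$, because there the derivative of $W(L-t)$ is $f'(2L-2t)\le f'(L)$. \qed
\end{proof}

\subsubsection{A Nearly Matching Upper Bound for $\alpha=2$.}
To approach Theorem~\ref{thm:lb2}, the algorithm must leave a few light VMs alone, waiting for partners of load close to $t$.

\begin{theorem}\label{thm:ub2}
Let $\alpha=2$ and $C\ge2x^*$. If no VM departs, then for every $\epsilon>0$ there is a deterministic algorithm without migration that has asymptotic ratio $1.0445+\epsilon$.
\end{theorem}
\begin{proof}
Let $\rho=1.0445$. We again double all powers, so a PM with load $x$ consumes $2x$ plus a waste of $(x-1)^2$. Let
\[
e(s)=\min_{i\ge1}\frac{(is-1)^2}{i},\qquad e_0=e(t)=(1-t)^2,\qquad m_i=\frac{2i+1}{\sqrt{i(i+1)}}-2 ,
\]
where $i$ is an integer. If $is\le\sqrt{(i+1)/i}$, then some multiple $x$ of $s$ lies between $\sqrt{i/(i+1)}$ and $\sqrt{(i+1)/i}$, where $(x-1)^2/x\le m_i$. Thus
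\begin{equation}\label{eq:e}
e(s)\le m_i\,s\qquad\text{whenever } is\le\sqrt{(i+1)/i}.
\end{equation}
We have $m_1=e_0/t<0.122$, $m_2<0.042$, $m_3<0.021$, $m_4<0.0125$, $m_5<0.0084$ and $m_7<0.005$.

\smallskip
\emph{The algorithm.} Fix an inverse integer $\delta\le1/20$. VMs of load at most $\delta$ are \emph{tiny}. They are added to one open PM, which is replaced once its load reaches $1$. All other loads are rounded up to multiples of $\delta^2$. This multiplies the power of a fractional assignment by at most $(1+\delta)^2$, so it suffices to prove ratio $\rho$ for the rounded input.

A VM that is not tiny is \emph{light} if its load is at most $1/3$, and \emph{heavy} if its load is in $(2/3,3/4]$. Let $p(s)=0.45s^2$ for light loads, $p(s)=1/16$ for heavy loads, and $p(s)=0$ otherwise. The $n$-th VM of load $s$ is \emph{marked} if $\lfloor np(s)\rfloor>\lfloor(n-1)p(s)\rfloor$.
\begin{itemize}
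\item Unmarked VMs of load $s$ are assigned $i$ to a PM, where $i$ attains $e(s)$. The load is then at most $\sqrt2$.
\item A marked light VM joins a marked heavy VM that is alone, and vice versa. If there is no such VM, it takes a new PM.
\end{itemize}
At any time, either no marked heavy VM is alone, or no marked light VM is alone.

We charge the waste to the VMs. A tiny VM of load $s$ is charged $\delta^2s$, and any other unmarked VM is charged $e(s)$. The charges of marked VMs depend on the case. There are finitely many rounded loads. So, up to an additive constant, we may ignore unfinished PMs of unmarked VMs and give each VM the average charge for its load.

For $s\in(\half,\tfrac23]$ and for $s\in(\tfrac34,1]$ we have $e(s)\le s/12$, using $i=2$ and $i=1$ respectively. By~\eqref{eq:e} the same holds for $s\le\half$. For heavy $y$, the slopes of $(2y-1)^2/2$ and $(y-1)^2$ give $e(y)\le e_0-\half|y-t|$.

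\smallskip
\emph{Case 1: no marked heavy VM is alone.} Charge $(1-s)^2$ to a marked light VM and $-7/16$ to a marked heavy VM. This covers the waste, because $(s+y-1)^2-(1-s)^2=y(y+2s-2)\le-7/16$ for light $s$ and heavy $y$. The average charge of a light VM is at most
\[
e(s)+0.45s^2(1-s)^2\le(0.021+0.45\cdot\tfrac4{27})s<0.089s .
\]
That of a heavy VM is at most $\frac{15}{16}e_0-\frac7{256}<0.054<0.089y$. Every other VM is charged at most $s/12$. So if $V$ is the total load, the power is at most $2.089V+O(1)=2\rho V+O(1)$. Every fractional assignment has power at least $2V$.

\smallskip
\emph{Case 2: no marked light VM is alone.} Charge $(s+t-1)^2-e_0=-s(2-\sqrt2-s)$ to a marked light VM, and $e_0+\frac23|y-t|$ to a marked heavy VM. For $0\le s\le\frac13$, the function $(s+y-1)^2$ of $y$ has slope at most $\frac23$ in absolute value on $[\frac23,\frac34]$. So these charges cover the waste of a pair and, taking $s=0$, that of a heavy VM alone. The average charges $v$ satisfy
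\begin{align*}
v(s)&\le e(s)-s\,d(s)&&\text{for light $s$, where } d(s)=0.45s^2(2-\sqrt2-s),\\
v(y)&\le e_0-\tfrac14|y-t|&&\text{for heavy $y$, since }\tfrac{15}{32}-\tfrac1{24}>\tfrac14 .
\end{align*}
The function $d$ increases on $[0,\frac13]$, with $d(1/7)>0.004$ and $d(0.215)>0.0077$. Apply~\eqref{eq:e} with $i=7$ on $(0,1/7]$, with $i=5$ on $[1/7,0.215]$, and with $i=4$ on $[0.215,0.275]$. This gives
\begin{equation}\label{eq:small}
v(s)\le0.005s\qquad\text{for } s\le0.275,
\end{equation}
which also holds for tiny VMs.

It suffices to show that a configuration with load $L$ has total charge at most $B(L)=\rho(1+L^2)-2L$. If it has no heavy VM, its charge is at most $L/12<0.089L\le B(L)$. Every VM has $v(s)\le m_1s$, and $B(L)>0.123L$ for $L\ge1.2$. So we may assume that $L<1.2$ and that there is a heavy VM, of load $y$. The other VMs have total load below $0.55$. None of them is heavy, and at most one has load above $0.275$.

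For $0\le a\le\frac14$ we have $v(y)-ay\le e_0-at$ and $B(L)-aL\ge\rho-(2+a)^2/(4\rho)$. It is therefore enough to find such an $a$ for which the other VMs satisfy
\[
\sum_s\big(v(s)-as\big)\ \le\ H(a),\qquad\text{where } H(a)=\rho-\frac{(2+a)^2}{4\rho}+at-e_0 .
\]
Direct evaluation gives $H(0.005)>0$, $H(0.08)>-0.0203$ and $H(0.25)>-0.08$. For each of these three values of $a$, loads up to $0.275$ contribute at most $0$ to the sum, by~\eqref{eq:small}. If there is no larger load, take $a=0.005$. Otherwise let $s\in(0.275,0.55)$ be that load.
\begin{itemize}
\item If $s\le1/3$, take $a=0.08$ and let $s_0=1/\sqrt{12}$. On $[0.275,s_0]$ the function $e(s)=(4s-1)^2/4$ has slope at least $0.2$, while $s\,d(s)$ has slope below $0.09$. On $[s_0,1/3]$ the function $e(s)=(3s-1)^2/3$ decreases. So $e(s)-s\,d(s)-0.08s$ is largest at $s_0$, where it is less than $0.00599-0.00321-0.02309<-0.0203$.
\item If $s>1/3$, take $a=0.25$. On $[1/3,0.4]$ we have $v(s)-as\le(3s-1)^2/3-s/4$. This function is convex, and is below $-0.083$ at both ends. For $s\ge0.4$, inequality~\eqref{eq:e} gives $v(s)-as\le-0.208s<-0.083$.
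\end{itemize}
Thus in both cases the power is at most $\rho$ times that of any fractional assignment of the rounded input, plus a constant. Taking $\delta$ small and applying Lemma~\ref{lem:huge} completes the proof. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

{\bf Consolidation.} The advice drawn in~\cite{vma} is to load PMs to $x^*$ rather than to capacity. Theorem~\ref{thm:primal} refines this advice for worst-case online inputs: some PMs should be kept well below $x^*$ on purpose. For $\alpha=2$, about one in five of the PMs that host small VMs stops at $0.414x^*$. When a VM of the critical load $0.707x^*$ joins such a PM, its load becomes $1.121x^*$. So the room left is deliberately smaller than the VM it is meant for.

{\bf Migration measured by load.} Another common rule~\cite{sss} lets an arrival of load $s$ move a total load of at most $\mu s$, for a constant $\mu$. Under this rule bin packing has asymptotic ratio $1+\epsilon$~\cite{el}. VMA does not. The argument lets tiny VMs arrive last, as Skutella and Verschae~\cite{sv} do for machine covering.

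\begin{proposition}
Let $\alpha>1$ and $C\ge x^*$. Under this rule, the asymptotic ratio of every randomized algorithm is at least a constant above $1$ that depends on $\alpha$ but not on $\mu$.
\end{proposition}
\begin{proof}
Fix $y\in(\half,t)$, and let $w=f(2y)/2$, so that $y<w<f(y)$. Present an even number $n$ of VMs of load $y$, and let $qn$ be the expected number left alone. A PM with $j\ge2$ of them consumes at least $jw$. So the expected power is at least $n(w+q(f(y)-w))$, while $\OPT\le nw$. Now present total load $n(1-y)$ in equal VMs whose load divides $1-y$ and is below $y/\mu$. Then $\OPT=n$, and no VM of load $y$ can move. A PM with $j\ge2$ of them still wastes at least $g(jy)\ge j(w-y)$. As $n\to\infty$, the ratio is at least $1+\min_{0\le q\le1}\max\{q(f(y)-w)/w,\ (1-q)(w-y)\}>1$. \qed
\end{proof}

{\bf Scope.} Our lower bounds limit the migration in each update, and do not cover budgets that can be saved up over time. For $x^*\le C<2x^*$, which includes the measured servers quoted in~\cite{vma}, the lower bounds hold but we do not claim that they are tight. For $\alpha>4$ and $C\ge2x^*$ the optimal ratio with bounded migration is still $\rho^*$, but we have only shown that it lies between $\rlo$ and $\rup$.

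\section{Conclusions}

We have shown that online VMA with an unbounded number of PMs and $C\ge x^*$ loses a constant fraction of the optimal power, however large the system is. For $C\ge2x^*$ we have determined this loss under bounded migration, explicitly when $1<\alpha\le4$. For the same capacities and $\alpha=2$, the asymptotic guarantee $1.25$ of~\cite{vma} can be lowered to $1.0445+\epsilon$ without migration, but not below $1.0437$. The exact ratio without migration remains open, as do tight asymptotic bounds for small capacities or a bounded number of PMs.

\begin{thebibliography}{99}

\bibitem{ah}
S.~Albers and M.~Hellwig.
On the value of job migration in online makespan minimization.
arXiv:1111.0773, 2011.

\bibitem{vma}
J.~Arjona Aroca, A.~Fern\'andez Anta, M.~A.~Mosteiro, C.~Thraves, and L.~Wang.
Power-efficient assignment of virtual machines to physical machines.
arXiv:1304.7121, whose numbering we follow. Journal version: \emph{Future Generation Computer Systems}, 54:82--94, 2016.

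\bibitem{bbdel-ub}
J.~Balogh, J.~B\'ek\'esi, Gy.~D\'osa, L.~Epstein, and A.~Levin.
A new and improved algorithm for online bin packing.
In \emph{Proc.\ ESA}, 2018.

\bibitem{bbdel-lb}
J.~Balogh, J.~B\'ek\'esi, Gy.~D\'osa, L.~Epstein, and A.~Levin.
A new lower bound for classic online bin packing.
\emph{Algorithmica}, 83:2047--2062, 2021.

\bibitem{bbgr}
J.~Balogh, J.~B\'ek\'esi, G.~Galambos, and G.~Reinelt.
Lower bound for the online bin packing problem with restricted repacking.
\emph{SIAM Journal on Computing}, 38(1):398--410, 2008.

\bibitem{bjk}
S.~Berndt, K.~Jansen, and K.-M.~Klein.
Fully dynamic bin packing revisited.
arXiv:1411.0960, 2014.

\bibitem{cgst}
W.~Cook, A.~M.~H.~Gerards, A.~Schrijver, and \'E.~Tardos.
Sensitivity theorems in integer linear programming.
\emph{Mathematical Programming}, 34:251--264, 1986.

\bibitem{cdk}
J.~Csirik, Gy.~D\'osa, and D.~K\'osz\'o.
Online scheduling with machine cost and a quadratic objective function.
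In \emph{Proc.\ SOFSEM}, pages 199--210, 2020.

\bibitem{el}
L.~Epstein and A.~Levin.
A robust APTAS for the classical bin packing problem.
\emph{Mathematical Programming}, 119:33--49, 2009.

\bibitem{ffr}
B.~Feldkord, M.~Feldotto, and S.~Riechers.
A tight approximation for fully dynamic bin packing without bundling.
arXiv:1711.01231, 2017.

\bibitem{ggkw}
A.~Gupta, G.~Guruganesh, A.~Kumar, and D.~Wajc.
Fully-dynamic bin packing with limited repacking.
arXiv:1711.02078, 2017. Merged with~\cite{ffr} in \emph{Proc.\ ICALP}, 2018.

\bibitem{il}
Z.~Ivkovi\'c and E.~L.~Lloyd.
A fundamental restriction on fully dynamic maintenance of bin packing.
\emph{Information Processing Letters}, 59(4):229--232, 1996.

\bibitem{ll}
C.~C.~Lee and D.~T.~Lee.
A simple on-line bin-packing algorithm.
\emph{Journal of the ACM}, 32(3):562--572, 1985.

\bibitem{sss}
P.~Sanders, N.~Sivadasan, and M.~Skutella.
Online scheduling with bounded migration.
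\emph{Mathematics of Operations Research}, 34(2):481--498, 2009.

\bibitem{seiden}
S.~S.~Seiden.
On the online bin packing problem.
\emph{Journal of the ACM}, 49(5):640--671, 2002.

\bibitem{sv}
M.~Skutella and J.~Verschae.
Robust polynomial-time approximation schemes for parallel machine scheduling with job arrivals and departures.
\emph{Mathematics of Operations Research}, 41(3):991--1021, 2016.

\end{thebibliography}

\end{document}
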